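# Independence, Decomposability and the necessity of Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Silvescu and Honavar showed that conditional independence and the Hammersley-Clifford theorem extend to functions with values in any Abelian Group. We ask whether some other way of combining partial solutions could do the same job. For every finite set $S$ with at least two elements we construct an $S$-valued function that is Markov with respect to every operation with an identity. We prove that if this function is assembled from one $S$-valued potential per maximal clique, using arbitrary binary operations on $S$ in any order and bracketing, then one of these operations is an Abelian Group table up to relabeling. Hence, among finite operations with an identity, the Markov property implies such a factorization exactly for Abelian Groups. The same holds among possibly infinite monoids in which one-sided inverses are two-sided, if variables may range over the monoid. We also characterize the operations whose independence relation satisfies trivial independence, symmetry, weak union and intersection on finite domains.

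## 1 Introduction

A graphical model is useful because its independences let us assemble a large function from small pieces. The pieces are multiplied for positive probability distributions [Besag '74] and added for utilities [Bacchus and Grove '95]. [Silvescu and Honavar '05] unified these cases. For functions into an Abelian Group they proved four basic properties of independence and a factorization over the maximal cliques. They remarked that their proofs use every group axiom, so that all of these axioms seem to be needed.

It is natural to ask whether the theorems themselves need an Abelian Group, or only their proofs. Existing generalizations give sufficient conditions, for example for factorization spaces [Sergeant-Perthuis '19] and semiring relations [Hannula '24]. Existing counterexamples concern particular operations, such as multiplication with zeros [Moussouris '74] and products of commuting operators [Brown and Poulin '12]. Abelian Groups can be derived from functional equations on quasigroups [Aczél et al. '60], but there both cancellation and an algebraic identity are assumed. We know of no earlier converse to the factorization theorem for arbitrary operations.

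In this paper we prove such a converse for finite sets of values. We assume no associativity, commutativity or cancellation, and we allow a different operation at every step. We keep two features of the original theorem: each maximal clique contributes one potential, and all partial results lie in the set of values. Under these conditions a single function, defined without any algebra, forces an Abelian Group to appear.

Section 2 gives the definitions. Section 3 presents the converse for the four properties, the main theorem, and a version for monoids. Section 4 works out particular cases, and Section 5 discusses the hypotheses. The longer proofs are in the Appendix.

## 2 Decomposition with arbitrary operations

**Notation.** $V$ is a finite set of variables. Their domains are nonempty, and finite unless we say otherwise. For $A\subseteq V$, $\mathcal X_A$ is the set of configurations $x_A$, and $\mathcal X=\mathcal X_V$. An *operation* on a nonempty set $S$ is any map $\oplus:S\times S\to S$. Parts of a partition may be empty.

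**Definition (independence):** Let $f:\mathcal X\to S$ and let $A,B,C$ partition $V$. We write $I_f^\oplus(A,B|C)$ if there are $S$-valued functions $f_1,f_2$ with
$$f(x)=f_1(x_A,x_C)\oplus f_2(x_B,x_C).$$
Given a graph $\mathcal G$ on $V$, we call $f$ *Markov* for $\oplus$ if this holds whenever no edge joins $A$ to $B$. This is the Global Markov property. ■

**Definition (factorization):** A *factorization* of $f$ over $\mathcal G$ is a rooted binary tree with one leaf for each maximal clique $C$. That leaf carries a potential $f_C:\mathcal X_C\to S$, and each internal node carries an operation on $S$. Evaluating the tree at $x$ must give $f(x)$. ■

**Definition (Abelian isotope):** An operation is an *Abelian isotope* if there are an Abelian Group $G$ and bijections $\alpha,\beta:S\to G$ and $\pi:G\to S$ such that
$$a\oplus b=\pi(\alpha(a)+\beta(b)).\qquad ■$$

An Abelian isotope with an identity $e$ is itself an Abelian Group. Indeed, substituting $e$ for each argument gives $\pi^{-1}(a\oplus b)=\pi^{-1}(a)+\pi^{-1}(b)-\pi^{-1}(e)$, so $a\mapsto\pi^{-1}(a)-\pi^{-1}(e)$ is an isomorphism.

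**Definition (the four properties):** An operation has the *four properties* if, for all $f$ and all partitions, $I=I_f^\oplus$ satisfies:

1. **(Trivial Independence)** $I(A,\emptyset|B)$.
2. **(Symmetry)** $I(A,B|C)\Rightarrow I(B,A|C)$.
3. **(Weak Union)** $I(A,B\cup D|C)\Rightarrow I(A,B|C\cup D)$.
4. **(Intersection)** $I(A,B|C\cup D)\ \&\ I(D,B|C\cup A)\Rightarrow I(A\cup D,B|C)$. ■

We will use the following result.

**Theorem (Abelian case):** [Silvescu and Honavar '05, Theorems 1 and 4] *The operation $+$ of an Abelian Group has the four properties. A function into the group is Markov for $+$ iff it is a sum of potentials over the maximal cliques. The domains may be infinite.* ■

## 3 The necessity of Abelian Groups

We first determine which operations have the four properties (3.1). We then introduce functions whose Markov property involves no algebra (3.2), and use them to obtain converses of the factorization theorem (3.3, 3.4).

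### 3.1 The four properties

**Theorem 1 (representation):** *An operation $\oplus$ on $S$ has the four properties iff there are an Abelian Group $(G,+)$ and a map $\lambda:S\to G$ such that $I_f^\oplus=I^+_{\lambda\circ f}$ for every $f$ on finite domains. For finite $S$, this holds iff $\oplus$ is an Abelian isotope.*

**Proof.** See Appendix (6.1). ■

Thus the four properties always produce a "logarithm" that turns independence into additive independence. For infinite $S$ the logarithm need not be onto.

### 3.2 Selectors

**Definition (selector):** A function $f:\mathcal X\to S$ is a *selector* for $\mathcal G$ if the following holds for every partition $A,B,C$ with no edge between $A$ and $B$: for each fixed $x_C$, the function $f$ depends on $x_A$ alone or on $x_B$ alone. ■

A selector is Markov for every operation with an identity, since for each $x_C$ one of the two factors can be the identity. Write $\langle s\rangle$ for the basis element $s$ of the free Abelian Group on $S$.

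**Lemma 1 (selectors):** *$f$ is a selector iff $\langle f\rangle$ is a sum of potentials over cliques. The domains may be infinite.*

**Proof.** If $f$ is a selector then $\langle f\rangle$ is Markov for $+$, and the Abelian case applies. Conversely, fix $x_C$ and suppose that $\langle f(a,b)\rangle=u(a)+v(b)$. If $f$ depends on $b$, pick $f(a,b)\ne f(a,b')$. The nonzero difference $\langle f(a',b)\rangle-\langle f(a',b')\rangle$ is the same for all $a'$. So $f(a',b)$ is the same for all $a'$, and $u$ is constant. ■

### 3.3 The converse of the factorization theorem

We can now state the main result.

**Theorem 2 (necessity):** *Let $S$ be a finite set with at least two elements. There are a graph $\mathcal G$ and an $S$-valued selector $f$ for $\mathcal G$, on finite domains, such that every factorization of $f$ over $\mathcal G$ has a node whose operation is an Abelian isotope.*

**Proof.** See Appendix (6.2)-(6.4). ■

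This $f$ does have factorizations, since every Abelian Group structure on $S$ provides one.

The function is built from elections. Four candidates are compared in pairs. If one beats all the others we return that candidate's value, and otherwise we return a default. No clique can certify that there is no winner. For a suitable order of the cliques, the computation must therefore let the default alter its partial result, and undo this later if there was a winner. By nesting elections we force these alterations to commute with the steps in between, until they fill out a transitive Abelian Group of permutations of $S$.

**Corollary.** *For an operation $\oplus$ with an identity on a finite set $S$, the following are equivalent:*

1. *$(S,\oplus)$ is an Abelian Group.*
2. *$\oplus$ has the four properties.*
3. *On every graph, every function that is Markov for $\oplus$ has a factorization with $\oplus$ at all internal nodes.*

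**Proof.** The Abelian case shows that (1) implies (2) and (3). For $|S|\ge2$, Theorems 1 and 2 show that each of (2) and (3) makes $\oplus$ an Abelian isotope. It has an identity, so (1) follows. ■

### 3.4 Monoids

For associative operations we can allow infinite sets of values, and one graph suffices. A monoid is *Dedekind-finite* if $ab=1$ implies $ba=1$. Groups, commutative monoids, finite monoids and monoids of square matrices over a field are all of this kind.

**Theorem 3 (monoids):** *There is a graph $\mathcal G_0$ with the following property. For every Dedekind-finite monoid $M$ that is not an Abelian Group, some $M$-valued selector for $\mathcal G_0$ is not a product, in any order, of one $M$-valued potential per maximal clique. Each variable ranges over a finite set or over $M$.*

**Proof.** See Appendix (6.5). ■

## 4 Particular Cases

**Relational Algebra.** On $\{0,1\}$ the only Abelian isotopes are XOR and its negation. Theorem 2 gives a relation which, like its complement, satisfies every multivalued dependency expressed by separation in a graph. Yet it cannot be built by intersections, unions and complements from one relation per maximal clique, each used once. So the use of XOR for relations in [Silvescu and Honavar '05] is unavoidable.

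**Value Theory.** On a finite ordered scale with at least two levels, no operation that is nondecreasing in both arguments is an Abelian isotope, because all rows of its table would be the same increasing bijection. So no mixture of minima, maxima, truncated sums and rounded averages factorizes the function of Theorem 2.

**Nonnegative costs.** The monoid $(\mathbb N,+)$ has the four properties, with $\lambda$ the inclusion into $\mathbb Z$. Indeed, if $u(a)+v(b)\ge0$ everywhere, we can shift a constant so that $\min v=0$, and then $u\ge0$. By Theorem 3 factorization fails. Thus the four properties neither require inverses nor imply factorization.

**Permutations and matrices.** Theorem 3 applies to every non-Abelian group. Factorization with one potential per maximal clique fails even if the order of the factors is chosen after seeing the function.

## 5 Conclusion and Discussion

We have shown that, among finite operations with an identity, the four properties and the factorization theorem each characterize Abelian Groups. For factorization, an Abelian Group table appears even when every step may use its own operation.

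Two hypotheses of Theorem 2 cannot simply be dropped. If $S$ is infinite and the domains are finite, the nodes can pass up a code for the whole configuration and the root can decode it. If each clique may contribute $|S|$ potentials, any group structure on $S$ handles all selectors: $f=\prod_s s^{\mathbf 1[f=s]}$, and each exponent is a sum of integer potentials by Lemma 1.

Our graphs are very large, and we do not know how small they can be. We also leave open what structure is forced when the partial results lie in a larger finite set that is fixed before the function is chosen.

## References

- Aczél, J., Belousov, V. D. and Hosszú, M. (1960). Generalized associativity and bisymmetry on quasigroups. *Acta Math. Acad. Sci. Hungar.*, **11**.
- Bacchus, F. and Grove, A. (1995). Graphical models for preference and utility. In *Uncertainty in AI*, 11.
- Barrington, D. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.*, **38**.
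- Bennett, C., DiVincenzo, D., Mor, T., Shor, P., Smolin, J. and Terhal, B. (1999). Unextendible product bases and bound entanglement. *Phys. Rev. Lett.*, **82**.
- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, **36**.
- Brown, W. and Poulin, D. (2012). Quantum Markov networks and commuting Hamiltonians. arXiv:1206.0755.
- Buhrman, H., Cleve, R., Koucký, M., Loff, B. and Speelman, F. (2014). Computing with a full memory: catalytic space. In *STOC*.
- Erdős, P. and Hajnal, A. (1966). On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.*, **17**.
- Hannula, M. (2024). Conditional independence on semiring relations. In *ICDT*. arXiv:2310.01910.
- Host, B. and Kra, B. (2008). Parallelepipeds, nilpotent groups and Gowers norms. *Bull. Soc. Math. France*, **136**. arXiv:math/0606004.
- Moussouris, J. (1974). Gibbs and Markov random systems with constraints. *J. Statist. Phys.*, **10**.
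- Nešetřil, J. and Rödl, V. (1978). On a probabilistic graph-theoretical method. *Proc. Amer. Math. Soc.*, **72**.
- Sergeant-Perthuis, G. (2019). Bayesian/Graphoid intersection property for factorisation spaces. arXiv:1903.06026.
- Silvescu, A. and Honavar, V. (2005). Independence, Decomposability and functions which take values into an Abelian Group. Iowa State University.

## 6 Appendix - Proofs

### 6.1 Proof of Theorem 1 (representation)

If $\lambda$ exists, the four properties follow from the Abelian case. For an Abelian isotope we can take $\lambda=\pi^{-1}$. Now assume the four properties.

**Reduction to $2\times2$ matrices.** Call a finite matrix *split* if it has the form $(a_i\oplus b_j)$. Deleting, repeating or permuting rows or columns preserves this. The statement $I_f^\oplus(A,B|C)$ says that each matrix $f(\cdot,\cdot,x_C)$ is split. By Trivial Independence every single column is split. By Symmetry the transpose of a split matrix is split.

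For rows of equal length, write $r\sim r'$ if together they form a split matrix. Suppose that $r_1,\dots,r_k$ form a split matrix and $r_k\sim r$. Arrange these rows in the array
$$\begin{matrix}r_1&\cdots&r_{k-1}&r_k\\ r_k&\cdots&r_k&r.\end{matrix}$$
Let $A$ and $D$ index the position in the array, and let $B$ index the entries of a row. Every horizontal or vertical line of the array forms a split matrix. By Intersection, so do $r_1,\dots,r_k,r$.

Hence $\sim$ is an equivalence relation, and a matrix is split iff its rows are equivalent. Applying this also to transposes, a matrix is split iff all its $2\times2$ submatrices are.

**The group.** We follow the construction in [Host and Kra '08, Lemma 2]. They assume that any three entries can be completed to a parallelogram. This can fail here, and (2) below replaces it.

Let $G$ be the set of classes $[a,b]$ of rows of length two. Transposition gives
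$$[a,b]=[c,d]\iff[a,c]=[b,d].\tag{1}$$
Take $a_0,\dots,a_k\in S$ and a class $[c,d]$. Single rows and columns are split, so we can write $a_i=u\oplus v_i$, $c=s\oplus t$ and $d=s'\oplus t$. Put $b_i=s\oplus v_i$ and $b_i'=s'\oplus v_i$. Then
$$[b_{i-1},b_i]=[b'_{i-1},b'_i]=[a_{i-1},a_i],\qquad [b_i,b_i']=[c,d].\tag{2}$$
Using $b_0,\dots,b_k,b_k'$ and induction, every finite sequence of classes is realized by the consecutive pairs of a sequence in $S$.

We may therefore define $[a,b]+[b,c]=[a,c]$. If $[a,b]=[a',b']$ and $[b,c]=[b',c']$, then (1) gives $[a,a']=[b,b']=[c,c']$ and hence $[a,c]=[a',c']$. So the sum is well defined. Realizing three classes consecutively proves associativity. By (1) all classes $[a,a]$ coincide. This class is the identity, and $[b,a]$ is the inverse of $[a,b]$. Finally, (2) with $k=1$ shows that the sum of $[a_0,a_1]$ and $[c,d]$ in either order is $[b_0,b_1']$.

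Fix $a_*\in S$ and put $\lambda(a)=[a_*,a]$, so that $[a,b]=\lambda(b)-\lambda(a)$. A matrix is then split iff its image under $\lambda$ has the form $(\alpha_i+\beta_j)$. This proves $I_f^\oplus=I^+_{\lambda\circ f}$.

**Finite $S$.** A split matrix has at most $|S|$ distinct rows. If $\lambda(a)=\lambda(b)$ with $a\ne b$, every matrix with entries in $\{a,b\}$ would be split. So $\lambda$ is injective. Let $\Omega=\lambda(S)$.

The table of $\oplus$ is split, so $\lambda(a\oplus b)=\alpha(a)+\beta(b)$ for some $\alpha,\beta$. A row or column listing all of $S$ is split, so $\alpha(S)$ and $\beta(S)$ are translates of $\Omega$. Their sum is $\Omega$, whence $|\Omega+\Omega|=|\Omega|$. Since $0\in\Omega$, we get $\Omega+\Omega=\Omega$, so $\Omega$ is a finite subgroup. Shifting a constant from $\beta$ to $\alpha$ makes both of them bijections onto $\Omega$. ■

### 6.2 Elections and gluing

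In this subsection $S$ and the domains may be infinite.

**Definition (ordered problem):** An *ordered problem* $\mathcal P=(f;C_1,\dots,C_m)$ consists of $f:\mathcal X\to S$ and a list of sets covering $V$, called *layers*. Its graph joins two variables when they share a layer. We require that every clique lie in a layer and that $f$ be a selector. For $0\le p\le m$, *cut* $p$ is the position after the first $p$ layers. ■

**Definition (restriction):** $\mathcal P$ is a *restriction* of $\mathcal P'=(f';C'_1,\dots,C'_{m'})$ if:

- fixing the variables outside $V$ suitably turns $f'$ into $f$;
- there are $k_1<\dots<k_m$ with $C'_{k_i}\cap V=C_i$, and all other layers miss $V$.

Put $k_0=0$ and $k_{m+1}=m'+1$. A cut $p'$ *lies over* $p$ if $k_p\le p'<k_{p+1}$. ■

**Elections.** Six binary variables $y_{ab}$ record the results of the matches among candidates $1,2,3,4$. A *winner* beats the other three. Let $K_j$ be the three matches involving $j$, and let $T_j$ be the other three. We have:

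$(*)$ *Every assignment to a single $K_j$ or $T_j$ extends to an outcome with a winner.*

For $T_j$, let $j$ win. For $K_j$, either $j$ wins already, or some candidate beats $j$ and can be made to win. (The four winning events have the same pattern as the three-qubit unextendible product basis of [Bennett et al. '99].)

Given $\mathcal P$ and a cut $p$, we define $\mathrm{El}(\mathcal P,p)$. Its variables are $y$, a default $d\in S$, and four disjoint copies $x^1,\dots,x^4$ of the variables of $\mathcal P$. Its function $f'$ equals $f(x^j)$ if $j$ wins, and $d$ if nobody wins. Its layers are, in order:

1. for $i=1,\dots,p$, the four layers $K_1\cup C_i^1,\dots,K_4\cup C_i^4$;
2. the *early* layers $K_1,T_4$, each with $d$ added;
3. for $i=p+1,\dots,m$, the four layers $K_1\cup C_i^1,\dots,K_4\cup C_i^4$;
4. the *late* layers $K_2,T_3,K_3,K_4,T_1,T_2$, each with $d$ added.

This is an ordered problem. A clique meeting copy $j$ lies in some $K_j\cup C_i^j$. Any other clique consists of pairwise intersecting matches and possibly $d$, and such matches lie in some $K_j$ or $T_j$. Lemma 1 applies because
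$$\langle f'\rangle=\langle d\rangle+\sum_j\mathbf 1[j\text{ wins}]\,\big(\langle f(x^j)\rangle-\langle d\rangle\big).$$
Fixing $d$, an outcome with a winner, and the three losing copies exhibits $\mathcal P$ as a restriction.

Let $y^*$ be the outcome in which 1 beats 2, 2 beats 3, 3 beats 1, and all three beat 4. It has no winner.

**Lemma 2 (no winner):** *Attach a group-valued potential to each early and late layer, all into the same group. Let $E(y,d)$ and $L(y,d)$ be the ordered products of the early and of the late potentials. If both are constant in $d$ whenever $y$ has a winner, then both are constant in $d$ at $y^*$.*

**Proof.** Let $u$ and $v$ reverse disjoint sets of matches. If $F=F_1F_2$, where $F_1$ is unaffected by $v$ and $F_2$ is unaffected by $u$, then cancellation gives
$$F(y^*,d)=F(vy^*,d)\,F(uvy^*,d)^{-1}F(uy^*,d).$$
So it suffices to find such $u,v$ for which $uy^*$, $vy^*$ and $uvy^*$ have winners.

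For $E$, let $F_1,F_2$ be its two factors. Let $u$ reverse all matches of candidate 4, and let $v$ reverse $y_{23}$. The winners are 4, 3 and 4.

For $L$, let $F_1$ be the first two factors and $F_2$ the last four. Let $u$ reverse $y_{12}$, and let $v$ reverse $y_{13}$. The winners are 2, 1 and 2. ■

**Gluing.** Consider tuples of distinct points of $\{1,\dots,N\}$. A family $\mathcal T$ of tuples is *sparse* if any two share at most one point, and any three that meet pairwise have a common point.

Given a nonempty sparse family, attach to each $e\in\mathcal T$ an ordered problem $\mathcal P_e$, on its own variables, with one layer $C_i^e$ for each entry $e_i$. Add a variable $w\in\mathcal T$ and dummy binary variables $t_1,\dots,t_N$. The *glued problem* has the function $f_w(x^w)$ and the layers
$$D_k=\{w,t_k\}\cup\bigcup_{(e,i):\,e_i=k}C_i^e,\qquad k=1,\dots,N.$$

The $D_k$ are exactly the maximal cliques. A clique containing $t_k$ lies in $D_k$, so the $D_k$ are distinct and maximal. Take a clique without dummies. If it meets at most one $\mathcal P_e$, it lies in a layer because $\mathcal P_e$ is an ordered problem. If it meets several, their tuples meet pairwise, so by sparseness all their intersections are the same point $k$. Each of its variables other than $w$ shares a layer with a variable of another problem, and that layer must be $D_k$.

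The function is a selector by Lemma 1, applied to $\sum_e\mathbf 1[w=e]\langle f_e\rangle$. If $e$ is increasing, then $\mathcal P_e$ is a restriction of the glued problem.

The next lemma is the standard deletion argument of [Erdős and Hajnal '66, Nešetřil and Rödl '78].

**Lemma 3 (sparse families):** *Fix $m\ge2$ and $\varepsilon>0$, and let $N$ be large enough. Given at most $N^{2N}$ sets of $m$-tuples, each of size at least $\varepsilon N^m$, some sparse family contains a tuple from each set.*

**Proof.** Choose each tuple independently with probability $N^{6/5-m}$. By the Chernoff bound, every given set receives at least $\varepsilon N^{6/5}/2$ tuples, except with probability at most $N^{2N}\exp(-\varepsilon N^{6/5}/8)\to0$.

The expected number of chosen pairs covering at most $2m-2$ points is $O(N^{2/5})$. For triples covering at most $3m-3$ points it is $O(N^{3/5})$. So with probability tending to one there are fewer than $N$ such pairs and triples. Deleting one tuple from each leaves the required family. ■

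### 6.3 Programs

Now $|S|=n$ with $2\le n<\infty$, and all domains are finite. Maps $S\to S$ act on the right. We first treat computations that read the layers in a given order. These are branching programs [Barrington '89]. As in [Buhrman et al. '14], we study them on inputs where their memory is already full.

**Definition (program):** A *program* for $\mathcal P$ consists of $o\in S$ and maps $\Phi_i(x_{C_i}):S\to S$ such that $f(x)=o\,\Phi_1\cdots\Phi_m$. Its *tail* at cut $p$ is $Q_p(x)=\Phi_{p+1}\cdots\Phi_m$.

Layer $i$ is *Abelian* if, for some Abelian Group $G$ and bijections $\alpha:S\to G$ and $\pi:G\to S$, all the maps $s\mapsto\pi(\alpha(s)+g)$, $g\in G$, occur as values of $\Phi_i$. ■

**Proposition (ordered necessity):** *There is an ordered problem for which every program has an Abelian layer.*

The proof needs three more notions and two lemmas.

An input $x$ is *live at cut $p$* if some variable outside $C_{p+1}\cup\dots\cup C_m$, when varied alone, makes $f$ take all $n$ values. The state $o\,\Phi_1\cdots\Phi_p$ then runs through $S$ while the tail stays fixed, and every factor of the tail is a permutation. Such an input is also live at all later cuts. A cut is *live* if some input is live at it. Cut 0 is never live.

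Let $H$ be a group of permutations of $S$. An *$H$-program* is a program with no Abelian layer in which $Q_p(x)\in H$ whenever $x$ is live at $p$. Each factor of such a tail is a quotient of consecutive tails, so it also lies in $H$.

For an $H$-program, let $\Sigma_p$ be the set of $\delta\in H$ for which some map $\gamma:S\to S$ satisfies
$$o\,\Phi_1\cdots\Phi_p\,\gamma\,Q_p(x)\,\delta=f(x)\quad\text{for all }x.\tag{3}$$
In words, $\delta$ undoes at the end an alteration made at cut $p$. Clearly $1\in\Sigma_p$.

**Lemma 4 (restriction):** *Let $\mathcal P$ be a restriction of $\mathcal P'$. An $H$-program for $\mathcal P'$ induces one for $\mathcal P$. If $p$ is live and $p'$ lies over $p$, then $p'$ is live and $\Sigma'_{p'}\subseteq\Sigma_p$.*

**Proof.** After the extra variables are fixed, each extra layer applies a fixed map. Absorb it into the preceding layer of $\mathcal P$, or into $o$ if there is none. If a resulting layer $\Phi\kappa$ is Abelian, then $\kappa$ is onto, hence bijective, and $\Phi$ was already Abelian.

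An input live at $p$ extends to one that is live at every cut over $p$. The new tail at $p$ is the old tail at the last such cut, so it lies in $H$. The fixed map $\kappa$ between $p'$ and that last cut is a permutation, by liveness. Replacing $\gamma$ by $\kappa^{-1}\gamma\kappa$ in (3) proves the inclusion. ■

**Lemma 5 (forced alteration):** *Let $U$ be a normal subgroup of $H$ that is not transitive on $S$, and let $p$ be a live cut of $\mathcal P$. Take any $H$-program for $\mathrm{El}(\mathcal P,p)$, and let $\Sigma'$ be its set $\Sigma'_{4p+2}$. Then there are $\delta\in H\setminus U$ and a restriction to one of the four copies of $\mathcal P$ such that*
$$\Sigma_p\supseteq\Sigma'\cup\delta\Sigma'.$$

**Proof.** Set all four copies to an input that is live at $p$. The output of the program is then
$$s(y)\,E(y,d)\,R(y)\,L(y,d),$$
where $s(y)$ is the state at cut $4p$, and $E,R,L$ are the products over parts 2, 3 and 4 of the list of layers.

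If $y$ has a winner, the input is live at cut $4p$, through a variable of the winning copy. So every factor of $E,R,L$ lies in $H$. Each factor sees only one $K_j$ or $T_j$, so by $(*)$ this holds for all $y$.

When $y$ has a winner, varying that variable of the winning copy moves the state at cut $4p$ through all of $S$. Neither this state nor the output depends on $d$. Hence the permutation $E(y,d)R(y)L(y,d)$ is constant in $d$.

Suppose that $L(y,d)$ is constant in $d$ modulo $U$ for every $y$ with a winner. Then the same is true of $E(y,d)$. By Lemma 2 in $H/U$, all the permutations $E(y^*,d)R(y^*)L(y^*,d)$ lie in one coset $gU$. But the output at $y^*$ is $d$. So the orbit $s(y^*)gU$ is all of $S$, a contradiction.

There are therefore an outcome $y$ with a winner and defaults $d_0,d_1$ such that
$$\delta=L(y,d_0)^{-1}L(y,d_1)\notin U.$$
Fix this $y$ and $d=d_0$, keep the losing copies fixed, and release the winning copy. Cut $4p+2$, just after the early layers, lies over $p$. So $\Sigma'\subseteq\Sigma_p$ by Lemma 4.

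Let $\delta'\in\Sigma'$, with associated map $\gamma'$. Insert $E(y,d_0)^{-1}E(y,d_1)\gamma'$ at cut $4p+2$ and $\delta\delta'$ at the end. Only the early and late layers see $d$, and they do not see the copies. So this reproduces the computation for default $d_1$ with $\gamma',\delta'$ inserted, whose output is still $f$ on the winning copy. Moving the insertion across fixed layers as in Lemma 4 gives $\delta\delta'\in\Sigma_p$. ■

**Proof of the Proposition.** Suppose that every ordered problem has a program without Abelian layers. Then every ordered problem has a $\mathrm{Sym}(S)$-program. Choose a minimal subgroup $H$ such that every ordered problem has an $H$-program.

Let $\mathcal P_0$ be the problem with variables $b\in\{0,1\}$ and $z_0,z_1\in S$, function $z_b$, and layers $\{b,z_0\},\{b,z_1\}$. Its cut 1 is live.

*Step 1: $H$ is Abelian and acts regularly on $S$.* Suppose that the center $Z$ of $H$ is not transitive.

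We claim that for every ordered problem and all distinct live cuts $p_1,\dots,p_r$, some $H$-program has $\Sigma_{p_i}\not\subseteq Z$ for all $i$. We use induction on $r$, for all problems at once. The case $r=0$ is the choice of $H$.

For $r\ge1$, pass to $\mathrm{El}(\mathcal P,p_r)$. For each $i<r$ take its cut $4p_i$ if $p_i<p_r$, and $4p_i+2$ otherwise. This cut lies over $p_i$ for all four copies, so it is live. Apply the induction hypothesis to these $r-1$ cuts, and then Lemma 5 with $U=Z$. This handles $p_r$, and Lemma 4 preserves the conclusion at the other cuts. The claim follows. Applied to $\mathcal P_0$, it shows that $H\ne Z$.

By minimality, for each proper subgroup $H'$ of $H$ some problem has no $H'$-program. Glue these problems along disjoint increasing tuples. By Lemma 4, the result $\mathcal P^*$ has no $H'$-program for any proper subgroup $H'$. Let $m$ be its number of layers. We may assume $m\ge2$, by gluing in $\mathcal P_0$ as well.

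There are $|H|^N$ colorings of $\{1,\dots,N\}$ by elements of $H$. Each has at least $\binom{\lceil N/|H|\rceil}{m}$ increasing monochromatic $m$-tuples. For large $N$, Lemma 3 gives a sparse family containing such a tuple for every coloring. Glue copies of $\mathcal P^*$ along this family.

By the claim, the glued problem has an $H$-program with some $\delta_q\in\Sigma_q\setminus Z$ at each live cut $q$. Color $k$ by $\delta_{k-1}$ if cut $k-1$ is live, and by a fixed noncentral element otherwise. Restrict to an increasing monochromatic tuple $e$ of the family, say of color $\delta$. Cut $e_{p+1}-1$ lies over $p$. So we obtain an $H$-program for $\mathcal P^*$ with $\delta\in\Sigma_p$ at every live cut $p<m$.

If $x$ is live at such a cut, the state in (3) can be varied through $S$ with the tail fixed. Therefore $\gamma Q_p(x)\delta=Q_p(x)$, that is,
$$\gamma=Q_p(x)\,\delta^{-1}Q_p(x)^{-1}.$$
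Let $g_p$ be the tail of one input live at $p$. Since $\gamma$ does not depend on $x$, the permutation $g_p^{-1}Q_p(x)$ commutes with $\delta$ for every $x$ live at $p$.

Put $g_p=1$ at all other cuts, including $0$ and $m$, and replace each $\Phi_i$ by $g_{i-1}^{-1}\Phi_i g_i$. This preserves the output, creates no Abelian layer, and changes the tails to $g_p^{-1}Q_p$. So $\mathcal P^*$ has an $H'$-program, where $H'$ is the centralizer of $\delta$ in $H$. This subgroup is proper because $\delta\notin Z$, a contradiction.

Thus $Z$ is transitive. An element of $H$ that fixes one point commutes with $Z$, and so fixes every point. Hence $H$ acts regularly, $|H|=n$ and $H=Z$.

*Step 2: for every ordered problem and live cut $p$, some $H$-program has $\Sigma_p=H$.* We prove by induction on $k\le n$, for all problems and live cuts at once, that $|\Sigma_p|\ge k$ can be achieved. The case $k=1$ is clear.

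Given the statement for $k<n$, apply it to $\mathrm{El}(\mathcal P,p)$ at cut $4p+2$, obtaining $|\Sigma'|\ge k$. If $\Sigma'=H$, use Lemma 4. Otherwise $U=\{h\in H:h\Sigma'=\Sigma'\}$ is a proper subgroup. By Step 1 it is normal and not transitive. Lemma 5 gives $\Sigma_p\supseteq\Sigma'\cup\delta\Sigma'$ with $\delta\notin U$, and this union is larger than $\Sigma'$.

*Step 3: an Abelian layer.* Take an $H$-program for $\mathcal P_0$ with $\Sigma_1=H$. Fix $b=1$ and a value of $z_0$. By (3), for each $\delta\in H$ there is a state $q_\delta$ such that
$$q_\delta\,\Phi_2(1,z_1)=z_1\delta^{-1}\quad\text{for all }z_1\in S.$$
These $n$ states are distinct, so they exhaust $S$. Fix $s_0\in S$ and define bijections by $\alpha(q_\delta)=\delta^{-1}$ and $\pi(h)=s_0h$. Since $H$ is Abelian, $\Phi_2(1,s_0g)$ is the map $s\mapsto\pi(\alpha(s)g)$, for every $g\in H$. So layer 2 is Abelian, which contradicts the definition of an $H$-program. ■

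### 6.4 Proof of Theorem 2 (necessity)

Let $\mathcal P$ be given by the Proposition, with $m$ layers. Then $m\ge2$, since a problem with one layer has a program consisting of constant maps.

In a rooted binary tree, call a tuple of leaves $(e_1,\dots,e_m)$ a *comb* if, for each $i\ge2$, the leaf $e_i$ lies outside the subtree rooted at the lowest common ancestor of $e_1,\dots,e_{i-1}$.

Any $2^{m-1}$ leaves contain a comb. Indeed, below their lowest common ancestor one side holds at least half of them. By induction it contains a comb of length $m-1$, to which we append one of the given leaves from the other side. By double counting, a tree with $N\ge2^{m-1}$ leaves has at least $\binom Nm/\binom{2^{m-1}}m$ combs.

Ignoring left and right, there are $(2N-3)!!\le N^{2N}$ trees on $N$ labeled leaves. So for large $N$, Lemma 3 gives a sparse family containing a comb of every tree. Glue copies of $\mathcal P$ along it, and let $\mathcal G$ and $f$ be the resulting graph and selector.

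Consider any factorization of $f$. Its leaves are $D_1,\dots,D_N$. Choose a comb $e$ in the family, set $w=e$, and fix all other variables outside the copy $\mathcal P_e$. Leaf $e_i$ now depends only on $x_{C_i}$, and all other leaves are constant.

Let $v_i$ be the lowest common ancestor of $e_1,\dots,e_i$. These are distinct nodes on the path from $e_1$ to the root. For $i<m$, let $s_i$ be the value entering $v_{i+1}$ along this path, and let $s_m$ be the value at the root. Then $s_1$ depends only on $x_{C_1}$. For $i\ge2$, the other subtree of $v_i$ contains $e_i$ and no other leaf of the comb. Hence
$$s_i=\kappa_i\big(s_{i-1}\oplus_i\psi_i(x_{C_i})\big),$$
where $\psi_i$ is $S$-valued, $\kappa_i:S\to S$ is fixed, and $\oplus_i$ is the operation at $v_i$ or its transpose.

This is a program for $\mathcal P$ whose first layer consists of constant maps. By the Proposition, some layer $i\ge2$ is Abelian. The $n$ distinct permutations $s\mapsto\pi(\alpha(s)+g)$ therefore occur among the $n$ maps $s\mapsto\kappa_i(s\oplus_i t)$, $t\in S$. So $\kappa_i$ is bijective, and there is a bijection $\beta:S\to G$ with
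$$s\oplus_i t=\kappa_i^{-1}\big(\pi(\alpha(s)+\beta(t))\big).$$
Thus $\oplus_i$ and its transpose are Abelian isotopes. ■

### 6.5 Proof of Theorem 3 (monoids)

Let $\mathcal P_1$ have one variable $z\in M$, one layer, and function $z$. Then $\mathrm{El}(\mathcal P_1,0)$ has twelve layers. There are $N!$ linear orders of $\{1,\dots,N\}$, each with $\binom N{12}$ increasing 12-tuples. For large $N$, Lemma 3 gives a sparse family containing such a tuple for every order. Glue copies of $\mathrm{El}(\mathcal P_1,0)$ along it. The resulting graph $\mathcal G_0$ does not depend on $M$.

Suppose that the glued selector is a product of clique potentials in some order. Set $w$ to a tuple that is increasing in that order, and fix the other variables outside its copy. Absorb the constant factors into their neighbors, and give the four copies of $z$ a common value. We obtain a product of twelve potentials, grouped as
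$$E(y,d)\,R(y,z)\,L(y,d)=\begin{cases}z&\text{if }y\text{ has a winner,}\\ d&\text{otherwise.}\end{cases}$$

In a Dedekind-finite monoid, every factor of a product equal to 1 is invertible. So for $z=1$, all twelve factors are invertible when $y$ has a winner. By $(*)$ they are invertible for every $y$. Taking $y=y^*$ shows that every $d$ is invertible. Hence $M$ is a group.

If $y$ has a winner, comparing a general $z$ with $z=1$ gives
$$E(y,d)^{-1}\,z\,E(y,d)=R(y,z)R(y,1)^{-1}\quad\text{for all }z\in M.$$
The right side does not depend on $d$. So $E(y,d)$ is constant in $d$ modulo the center of $M$. The same then holds for $L(y,d)=R(y,1)^{-1}E(y,d)^{-1}$.

By Lemma 2, $d=E(y^*,d)R(y^*,1)L(y^*,d)$ is constant modulo the center as $d$ ranges over $M$. So $M$ equals its center and is an Abelian Group, contrary to the hypothesis. ■
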